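\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\par\medskip\textbf{#1}:}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{Pilot Impulses and the Limits of Affine Output Feedback in Distributionally Robust System Level Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much can be gained over the distributionally robust system level synthesis (DR-SLS) relaxation of Li et al.\ without leaving its class of affine output feedback policies. The task is unconstrained 1-norm tracking of a known reference with $n$ samples in $[-1,1]$. The model mismatch is time-invariant, of unrestricted order, and of 1-norm at most $\gamma<1$. The disturbance law lies within Wasserstein distance $\nu n$ of the point mass at zero. Costs are taken per sample and for the worst reference, with first the horizon and then $n$ tending to infinity. For the scalar identity nominal plant, the relaxation gives $\nu+\gamma$. We prove that the optimum over all time-varying affine policies is
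$(1+o(1))\,(\nu+\min\{\gamma,\gamma^2+2\sqrt{\nu}\})$
as $\gamma\to0$, uniformly in $\nu>0$. The relaxation is exactly optimal above a threshold $\nu\approx\gamma^2/4$. Below it, the cost can be reduced by a factor of up to about $1/\gamma$, and no more. The improving policy places a large pilot impulse in the bias term and violates the small-gain condition. The same law holds, up to plant-dependent constants, for every stable scalar plant without zeros on the unit circle. For the identity plant with two inputs, no affine policy improves on the relaxation by more than an absolute factor.
\end{abstract}

\section{Introduction}
A controller designed from data inherits two kinds of error: its plant model is inexact, and so is its description of the disturbances. Robust control treats the first kind through norm bounds. Distributionally robust optimization treats the second through ambiguity sets such as Wasserstein balls \cite{mek}. System level synthesis (SLS) \cite{sls} is a convenient place to combine the two, because it expresses both through the closed-loop responses.

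Micheli, Tsiamis and Lygeros \cite{micheli} made this combination for state feedback. Li, Shi, Jones, Yorke-Smith and Keviczky \cite{li} developed it for affine output feedback. They enclose the true input-output distribution in a Wasserstein ball around its nominal prediction and bound the radius under a small-gain condition in the induced 1-norm. Their radius contains a term that comes from the affine structure: the size of the mismatch times the size of the feedforward input. On a long maneuver with weak disturbances, this term dominates the guarantee.

Existing results do not say whether this first-order loss is necessary. Suboptimality bounds that are linear in a small model error \cite{furieri}, or in a small Wasserstein radius for a known model \cite{martin}, are upper bounds and concern quadratic costs. The exact $\ell_1$ performance tests of \cite{khammash,matni} allow time-varying perturbations, whereas the plant in \cite{li} is time-invariant. Devasia \cite{devasia} determines when an inverse-model feedforward is preferable to feedback alone, but does not optimize over all policies. The exact minimax value in \cite{ho} concerns adaptive control of a scalar plant with parametric uncertainty. We know of no earlier matching bounds for the problem of \cite{li}.

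Three obstacles have to be overcome: 1) the true cost is not convex in the policy; 2) the gains may vary in time and depend on the entire reference; 3) the bias may differ slightly from the reference and thereby carry information about its future. We overcome them for unconstrained 1-norm tracking, in the limit of long horizons and long maneuvers defined in Section~\ref{sec:problem}. With mismatch bound $\gamma$ and Wasserstein radius $\nu>0$ per sample, the results are the following.
\begin{itemize}
\item For every stable scalar plant without unit-circle zeros, every bounded reference and small $\gamma$, an explicit affine policy has cost $O(\gamma^2+\sqrt\nu+\nu)$ per sample (Theorem 1).
\item For the scalar identity plant, the optimal affine cost is asymptotic, as $\gamma\to0$, to
\begin{equation}\label{eq:F}
F(\gamma,\nu):=\nu+\min\{\gamma,\ \gamma^2+2\sqrt\nu\}
\end{equation}
(Theorem 2). The value $\nu+\gamma$ of \cite{li} is exactly optimal when $\sqrt\nu\ge1-\sqrt{1-\gamma}$. The order of \eqref{eq:F} extends to all plants of the previous item (Corollary 1).
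\item For the same identity plant, two ingredients of \cite{li} each block the improvement. No valid ball around the nominal prediction certifies less than $\nu+\gamma$ (Proposition 1), and no small-gain policy achieves less than $\nu+\gamma/(1+\gamma)$ (Theorem 2).
\item For the identity plant with two inputs, a loss of first order in $\gamma$ is unavoidable for every $\nu>0$ (Theorem 3).
\end{itemize}

Several ideas are borrowed. Spending resources on a pilot is standard in communications \cite{hassibi}, and Miller \cite{miller} showed that linear periodic controllers can adapt by probing. Our policy also uses a delay filter as in repetitive control \cite{hara}, tuned by Bogolyubov's almost-periodicity argument; see \cite{croot}. Averaging over shifts to remove time variation goes back at least to Shamma and Dahleh \cite{shamma}. Our covering estimates follow Maurey \cite{pisier} and Carl and Pajor \cite{carl}.

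Section~\ref{sec:problem} defines the task and evaluates the relaxation on it. Section~\ref{sec:upper} constructs the policy, and Section~\ref{sec:lower} proves the lower bounds. A finite example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation}: We write $\|\cdot\|$ for the 1-norm or the norm it induces, and $\|\cdot\|_2$ for the Euclidean norm. A sequence $x$ is identified with $\sum_tx_tz^t$, so $z$ is the unit delay and products are convolutions. The delay matrix is $Z$. Integrals $\int$ and measures $|E|$ refer to normalized arc length on the unit circle. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ in the proofs refer to $n\to\infty$ with all other parameters fixed.

\section{Problem Formulation}\label{sec:problem}
On the times $0,\dots,T$, the stacked input and output of a plant with $m$ inputs and $m$ outputs satisfy
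\begin{equation}\label{eq:plant}
y=(G+\Delta)u+e,\qquad \|\Delta\|\le\gamma,\qquad \E\|e\|\le\kappa ,
\end{equation}
where $0<\gamma<1$ and $\kappa>0$. Both $G$ and $\Delta$ are block lower-triangular Toeplitz matrices. The first is known and has impulse response $g\in\ell_1$. The second is unknown, and its impulse response is denoted by $\delta$. The condition on $e$ describes the Wasserstein ball of radius $\kappa$ around the point mass at zero. In the notation of \cite{li}, this is the case $\gamma_1=\gamma$, $\gamma_2=\gamma_3=0$, $\Theta=I$, with zero free response and zero innovation samples.

A policy is a map $u=Ky+\bar u$ with $K$ strictly block lower-triangular. It may depend on the reference $r$, which belongs to the set $\cR_n$ of sequences supported on $[0,n)$ with entries in $[-1,1]$. Its cost and the optimal long-horizon cost are
\[
J_T:=\sup_{\Delta,\ \text{law of }e}\E\|y-r\|,\qquad V(r):=\sup_{T\ge n-1}\ \inf_{K,\bar u}J_T .
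\]
The infimum is nondecreasing in $T$, so the supremum is also a limit. We put $\kappa=\nu n$ and study
\begin{equation}\label{eq:v}
\underline v:=\liminf_{n\to\infty}\ \sup_{r\in\cR_n}\frac{V(r)}n,\qquad
\overline v:=\limsup_{n\to\infty}\ \sup_{r\in\cR_n}\frac{V(r)}n .
\end{equation}

By \cite[Theorem 1]{li}, the policies are exactly the maps $u=p-Qw$, where $w=y-Gu$ and $Q$ is strictly block lower-triangular. There, $p$ and $Q$ are called $\hat\phi_u$ and $-\hat\Phi_u$. For $G=I$, put $S=I-Q$ and $S_\Delta=S(I+\Delta Q)^{-1}$. Then $y=p+S_\Delta(\Delta p+e)$, and
\begin{equation}\label{eq:JT}
J_T=\max_\Delta\big\{\|p-r+S_\Delta\Delta p\|+\kappa\|S_\Delta\|\big\}.
\end{equation}
One direction is the triangle inequality. For the other, let $e$ be $\kappa/\epsilon$ times a coordinate vector with probability $\epsilon$ and zero otherwise, and let $\epsilon\to0$.

\head{Proposition 1} Let $G=I$. The relaxation of \cite[Theorem 3]{li}, optimized over its parameters $\rho$ and $\sigma$, has value $\kappa+\gamma\|r\|$. No smaller value is certified by any policy-dependent Wasserstein ball that is centered at the nominal prediction of $(y,u)$ and contains all admissible true laws.

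\head{Proof} The nominal prediction is $(p,p)$. A ball of radius $\varepsilon$ around it certifies the cost $\|p-r\|+\varepsilon$. For $\Delta=-\gamma I$,
\[
(y-p)-(1-\gamma)(u-p)=e-\gamma p .
\]
Hence a valid radius satisfies $\varepsilon\ge\sup\E\|e-\gamma p\|=\kappa+\gamma\|p\|$. The radius in \cite{li} is $[(\rho+\sigma\gamma)\|p\|+\kappa\|\hat\Phi\|]/(1-\rho)$ with $\sigma,\|\hat\Phi\|\ge1$, so it obeys the same bound. Finally, $\|p-r\|+\gamma\|p\|\ge\gamma\|r\|$, and equality holds throughout for $Q=0$, $p=r$, $\rho=0$, $\sigma=1$.\done

\section{Affine Policy Design With a Pilot Impulse}\label{sec:upper}
This section treats $m=1$. We first bound the cost of time-invariant gains and then choose them.

\subsection{Cost of Time-Invariant Gains}
Let $q,p$ be causal summable sequences with $q_0=0$, and write $s=1-q$. Define
\begin{equation}\label{eq:series}
\cJ_\gamma(q,p):=\|p-r\|+\sum_{j\ge0}\gamma^j\big(\gamma\|sq^jp\|+\kappa\|sq^j\|\big).
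\end{equation}
If $G=I$ and $Q$ is the Toeplitz matrix of $q$, expanding \eqref{eq:JT} gives $J_T\le\cJ_\gamma(q,p)$ for every $T$. If \eqref{eq:series} is finite, then at each point of the circle either $s=0$ or $\gamma|q|<1$. By the maximum principle,
\begin{equation}\label{eq:hinf}
|s|\le2/\gamma\quad\text{on the closed unit disc.}
\end{equation}

The design idea is as follows. Suppose $r_0=0$, and add an impulse of height $\alpha n$ to the bias, so that $p=\alpha n+r$. The residual $w$ then contains $\alpha n\delta$. The filter $q=r/(\alpha n)$ turns this into $\delta r$, which is the error to be cancelled. What remains at first order is $\delta$ times $sp=\alpha n-r^2/(\alpha n)$. The convolution $r^2$ need not be small, but it is always almost periodic.

\subsection{Design for Arbitrary References}
\head{Lemma 1} For any choice of references $r\in\cR_n$, $n\ge1$, there are integers $L\to\infty$ with $L=o(n)$ and $\|(1-z^L)r^2\|=o(n^2)$.

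\head{Proof} Fix $\epsilon>0$ and consider the roots of unity $\omega$ satisfying $\omega^{3n}=1$. By Parseval's identity, at most $3/\epsilon^2$ of them have $|r(\omega)|>\epsilon n$. Dirichlet's simultaneous approximation theorem gives a positive multiple $L$ of $\lceil1/\epsilon\rceil$, bounded in terms of $\epsilon$ alone, with $|1-\omega^L|\le\epsilon$ at all of these. Thus $|(1-\omega^L)r(\omega)|\le2\epsilon n$ at every root. For $n\ge L$ the degree of $(1-z^L)r^2$ is below $3n$, so its 1-norm is at most $\sqrt{3n}\cdot2\epsilon n\|r\|_2\le4\epsilon n^2$. Let $\epsilon$ tend to zero sufficiently slowly.\done

If $g\in\ell_1$ has no zeros on the unit circle, Wiener's lemma gives an inverse $g^{-1}\in\ell_1(\mathbb Z)$, which need not be causal. We write $\overline\gamma=\gamma\|g^{-1}\|$ and $\underline\gamma=\gamma/\|g\|$.

\head{Theorem 1} Let $m=1$, let $g\in\ell_1$ have no zeros on the unit circle, and suppose $\overline\gamma<1$. Then
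\begin{equation}\label{eq:upper}
\overline v\le\min\Big\{\overline\gamma+\nu,\ \frac{\overline\gamma^{\,2}+2\sqrt\nu+2\nu}{(1-\overline\gamma)^2}\Big\}.
\end{equation}

\head{Proof} Fix any sequence of references $r\in\cR_n$.

\emph{Step 1: the policy for $g=1$.} The first bound comes from $q=0$, $p=r$. For the second, we may assume $r_0=0$ at an extra cost of at most one. Fix $\beta\in(0,1)$, take $L$ from Lemma 1, and put
\[
\alpha=\sqrt\nu,\qquad R=\frac r{\alpha n},\qquad \psi=(1-z^L)^\beta=1-\mu .
\]
By the binomial series, $\mu=\sum_{i\ge1}c_iz^{iL}$, where the $c_i>0$ depend only on $\beta$ and sum to one. The policy is
\begin{equation}\label{eq:policy}
p=\alpha n(1+R),\qquad s=\psi(1-R),\qquad q=\mu+\psi R .
\end{equation}

\emph{Step 2: two estimates.} Telescoping and dominated convergence give
\begin{equation}\label{eq:nil}
\|\psi R^2\|\le\sum_ic_i\min\big\{i\|(1-z^L)R^2\|,\ 2/\alpha^2\big\}=o(1).
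\end{equation}
For $i=1,2$, all but $o(1)$ of the norm of $\psi^i$ lies at lags below $\sqrt{Ln}=o(n)$. Thus all but $o(n)$ of the norm of $\psi^ir$ lies in an interval of length $n+o(n)$. Since $|\psi^i|\le4^\beta$ on the circle, Cauchy--Schwarz and Parseval give
\begin{equation}\label{eq:flat}
\|\psi^ir\|\le(4^\beta+o(1))\,n .
\end{equation}

\emph{Step 3: the cost.} Modulo multiples of $\psi R^2$, we have $sp\equiv\alpha n\psi$ and $q^j\equiv\mu^j+j\mu^{j-1}\psi R$. Therefore
\[
sq^jp\equiv\alpha n\psi\mu^j+j\mu^{j-1}\psi^2r,\qquad
sq^j\equiv\psi\mu^j-\mu^j\psi R+j\mu^{j-1}\psi^2R .
\]
For each fixed $j$, \eqref{eq:nil} and \eqref{eq:flat} yield
\[
\|sq^jp\|/n\le2\alpha+4^\beta j+o(1),\qquad \|sq^j\|\le2+4^\beta(j+1)/\alpha+o(1).
\]
To sum over $j$, fix $\zeta>0$ with $\gamma(1+\zeta)<1$. For large $n$ we have $\|(\psi R)^2\|\le\zeta^2$ and $\|\psi R\|\le2/\alpha$. The binomial theorem then gives
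\begin{equation}\label{eq:dom}
\|q^j\|\le\max\{1,2/(\alpha\zeta)\}\,(1+\zeta)^j .
\end{equation}
Dominated convergence now shows that
\[
\limsup_n\frac{\cJ_\gamma(q,p)}n\le\alpha\frac{1+\gamma}{1-\gamma}+\frac{2\nu}{1-\gamma}+4^\beta\,\frac{\gamma^2+\nu/\alpha}{(1-\gamma)^2}.
\]
Letting $\beta\to0$ proves \eqref{eq:upper} for $g=1$.

\emph{Step 4: general $g$.} Fix $d$, and let $b$ be $g^{-1}$ with its coefficients at lags below $-d$ removed. Set $r_0,\dots,r_{2d}$ to zero, at an extra cost of at most $2d+1$. Apply either of the two designs to $z^{-d}r$ and multiply its bias by $z^d$. For large $n$, $bp$ is causal and $bq$ is strictly causal. Hence $u=bp-bqw$ is a policy, and under it
\[
w=\sum_{j\ge0}(-\delta bq)^j(\delta bp+e),\qquad y-r=p-r+sw+(gb-1)(p-qw).
\]
Since $\|\delta b\|\le\overline\gamma$, its cost is at most $\cJ_{\overline\gamma}(q,p)+C'\|gb-1\|n$. Here $C'$ does not depend on $d$, by \eqref{eq:dom} with $\overline\gamma(1+\zeta)<1$. Let $n\to\infty$, then $d\to\infty$, then $\beta\to0$.\done

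\head{Remark 1} The bound holds on every horizon, and the proof uses the disturbance only through $\E\|e\|$. Nonzero samples $e_1,\dots,e_N$ and a free-response error $\gamma_3$, as in \cite{li}, are covered by adding $\gamma_3+N^{-1}\sum_i\|e_i\|$ to $\kappa$. The pilot has height $\sqrt\nu\,n$, so the construction is unavailable under a fixed amplitude limit.

\section{Lower Bounds for Affine Policies}\label{sec:lower}
We now show that \eqref{eq:policy} is asymptotically the best that can be done. Except in Corollary 1, $G=I$. The reference has independent uniform signs on $[0,n)$ in each channel, and ``with high probability'' means with probability tending to one as $n\to\infty$. The policy is chosen after the reference is drawn.

\subsection{Removal of Time Variation}
\head{Lemma 2} Fix $r\in\cR_n$, and let $(Q_T,p_T)$ be policies with $\limsup_TJ_T\le U<\infty$.
\begin{enumerate}
\item If $m=1$, there is a pair $(q,p)$ with $\cJ_\gamma(q,p)\le U$ and $\|q\|\le\sup_T\|Q_T\|$.
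\item If $m=2$, there are a causal scalar $s$ with $s_0=1$ satisfying \eqref{eq:hinf} and a causal two-channel $p$ such that $\|p-r\|\le U$, $\kappa\|s\|\le U$ and $\gamma\|sp\|\le2U$.
\end{enumerate}

\head{Proof} Steps 1--3 treat $m=1$.

\emph{Step 1: infinite horizon.} Taking $\Delta=0$ in \eqref{eq:JT} bounds $\|p_T\|$ and $\|Q_T\|$. A subsequence converges entrywise to a summable $p$ and an infinite strictly lower-triangular $Q$ of finite norm. Each closed-loop entry is a polynomial in finitely many entries of the policy. Hence, for every $k$ and every admissible $\Delta$ with finitely many taps,
\begin{equation}\label{eq:inf}
\|p-r+S_\Delta\Delta p\|+\kappa\|S_\Delta z^k\|\le U .
\end{equation}

\emph{Step 2: extremal averages.} Let $Q_{[k]}=(Q_{k+t,k+t'})_{t,t'\ge0}$ and $S_{[k]}=I-Q_{[k]}$. Causality gives $QZ^k=Z^kQ_{[k]}$. For an integer interval $\mathcal I$, let $Q_{[\mathcal I]}$ be the average of $Q_{[k]}$ over $k\in\mathcal I$. We use the Hilbert norm $\|X\|_*^2=\sum_{t,t'}2^{-t-t'}X_{t,t'}^2$, which metrizes entrywise convergence of uniformly bounded arrays. Put $\varrho=\limsup_{|\mathcal I|\to\infty}\|Q_{[\mathcal I]}\|_*$.

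By compactness, there are intervals with $|\mathcal I_i|\to\infty$ and $Q_{[\mathcal I_i]}\to\bar Q$, where $\|\bar Q\|_*=\varrho$. Shifting $\mathcal I_i$ by one changes its average by $O(1/|\mathcal I_i|)$. So $\bar Q$ is Toeplitz, with a symbol $q$ satisfying $q_0=0$ and $\|q\|\le\|Q\|$. After removing the first $\lfloor|\mathcal I_i|^{1/2}\rfloor$ points of each interval and passing to a subsequence, we may assume
\begin{equation}\label{eq:lac}
\sum_{l<i}\max\mathcal I_l=o\big(\min\{|\mathcal I_i|,\min\mathcal I_i\}\big)\qquad(i\to\infty).
\end{equation}

Fix $N$ and let $i_0\to\infty$. Draw $k_i$ uniformly from $\mathcal I_i$, independently for $i_0\le i\le i_0+N$, and write $k_B=\sum_{i\in B}k_i$. For $i\notin B$, averaging $Q_{[k_B+k_i]}$ over $k_i$ alone gives $X=Q_{[k_B+\mathcal I_i]}$. By the definition of $\varrho$, we always have $\|X\|_*\le\varrho+o(1)$. Moreover $\E X\to\bar Q$: average first over the largest index in $B\cup\{i\}$ and use \eqref{eq:lac}. Expanding the square yields
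\begin{equation}\label{eq:conc}
\E\|X-\bar Q\|_*^2\to0 .
\end{equation}
Let $i_1,\dots,i_j$ be distinct and $\sigma_l=k_{i_1}+\dots+k_{i_l}$. Entries of products of lower-triangular arrays are finite sums. Applying \eqref{eq:conc} to one factor at a time, starting from the left, therefore gives the entrywise limit
\begin{equation}\label{eq:word}
\E\big[S_{[\sigma_j]}Q_{[\sigma_{j-1}]}\cdots Q_{[\sigma_1]}\big]\to(I-\bar Q)\bar Q^{j-1}.
\end{equation}

\emph{Step 3: a random mismatch.} With independent uniform signs $\xi_i$, take $\Delta=(\gamma/N)\sum_{i_0<i\le i_0+N}\xi_iZ^{k_i}$. In the expansion of $x=p-r+S_\Delta\Delta p$, a word $(i_1,\dots,i_j)$, now allowing repetitions, contributes
\[
(-1)^{j-1}(\gamma/N)^j\,\xi_{i_1}\cdots\xi_{i_j}\,Z^{\sigma_j}S_{[\sigma_j]}Q_{[\sigma_{j-1}]}\cdots Q_{[\sigma_1]}\,p .
\]
Fix $H$. For large $i_0$, the windows $[k_B,k_B+H)$ with $B\subseteq\{i_0+1,\dots,i_0+N\}$ are disjoint by \eqref{eq:lac}. Multiply $x$ on the window of $B$ by $\prod_{i\in B}\xi_i$ and average over the signs. A word survives only if $B$ is the set of indices occurring in it an odd number of times. Unless it is an ordering of $B$, such a word has delay at least $k_B+2\min_ik_i$ and vanishes on the window.

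Move each window to $[0,H)$, average over the lags, and use convexity of the norm together with \eqref{eq:word}. With norms restricted to $[0,H)$ on the right,
\[
\liminf_{i_0}\E\|x\|\ge\|p-r\|_{[0,H)}+\sum_{j=1}^N\binom Nj\frac{j!}{N^j}\,\gamma^j\|sq^{j-1}p\|_{[0,H)} .
\]
The same argument applies to $S_\Delta z^{k_{i_0}}$, with $k_{i_0}$ added to every delay and an extra rightmost factor $Q_{[k_{i_0}]}$. It gives
\[
\liminf_{i_0}\E\|S_\Delta z^{k_{i_0}}\|\ge\sum_{j=0}^N\binom Nj\frac{j!}{N^j}\,\gamma^j\|sq^j\|_{[0,H)} .
\]
Insert both bounds in \eqref{eq:inf} and let $H,N\to\infty$. This proves 1).

\emph{Step 4: two channels.} Step 1 is unchanged. Let $Q^{11}$ be the part of $Q$ that maps channel 1 to channel 1. If mismatch and disturbance act only in channel 1, the first output satisfies \eqref{eq:inf} for the scalar policy $(Q^{11},p^{(1)})$. Steps 2 and 3 give $s$ with \eqref{eq:hinf}, $\kappa\|s\|\le U$ and $\gamma\|sp^{(1)}\|\le U$. Next, let the only mismatch be $\gamma\xi z^k$ from input 2 to output 1, with $\xi=\pm1$ and $e=0$. Before time $2k$,
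\[
y^{(1)}=p^{(1)}+\gamma\xi Z^k(I-Q^{11}_{[k]})p^{(2)} .
\]
Multiply the tracking error on $[k,k+H)$ by $\xi$, and average over $\xi$ and $k\in\mathcal I_i$. Letting $i\to\infty$ and then $H\to\infty$ gives $\gamma\|sp^{(2)}\|\le U$. Finally, $\Delta=0$ gives $\|p-r\|\le U$.\done

\subsection{Bounds on the First- and Second-Order Terms}
The first-order term can be removed only by combining a change of the bias with a large gain.

\head{Lemma 3} Let $m=1$. With high probability, every pair $(q,p)$ satisfies, with $\lambda=\|s\|\ge1$,
\begin{equation}\label{eq:first}
\frac{\cJ_\gamma(q,p)}n\ge\min\Big\{\gamma,\frac1\lambda\Big\}+\nu\lambda+\frac{\gamma^2\|sqp\|}n-\lambda n^{-1/3}.
\end{equation}

\head{Proof} For fixed $j\ge1$, the nonzero products $r_tr_{t-j}$ are independent signs. By Hoeffding's inequality, with high probability $|\langle r,z^jr\rangle|\le n^{2/3}$ for all $j\ge1$. Then $\|sr\|\ge\langle r,sr\rangle\ge n-\lambda n^{2/3}$. With $a=\|p-r\|$, it follows that $\|sp\|\ge(n-\lambda a)_+-\lambda n^{2/3}$. Now use $a+\gamma(n-\lambda a)_+\ge n\min\{\gamma,1/\lambda\}$ in \eqref{eq:series}.\done

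The second-order term is harder, because $\|s\|$ is now far too large for $p-r$ to be treated as a perturbation. We use a counting argument instead. A \emph{multiplier} is a bounded $m\times m$ matrix function $M$ on the circle with real Fourier coefficients. It acts by convolution, and $\|M\|_2^2=\int\operatorname{tr}M^*M$. Let $\Pi$ denote restriction to the times $[0,n)$.

We need two published facts. Maurey's lemma \cite{pisier} states that a point in the convex hull of vectors of Euclidean norm at most $a$ is within $a/\sqrt k$ of an average of $k$ of them. Talagrand's inequality \cite{talagrand} states that a convex function of independent uniform signs, with Euclidean Lipschitz constant $a$, falls below its mean by $t$ with probability at most $Ce^{-ct^2/a^2}$, for absolute constants $C,c>0$.

\head{Lemma 4} There are absolute constants $\theta_0,c>0$ with the following property. Let $m\le2$, $0<\theta\le\theta_0$ and $n\ge n_0(\theta)$. Fix multipliers $M_0,\dots,M_3$ and put $\tau=\int\operatorname{tr}M_0$. Suppose that either
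\begin{enumerate}
\item[(a)] $M_0$ is an orthogonal projection at every point, or
\item[(b)] $m=1$, $M_0$ is causal, and $0\le\tau\le1$.
\end{enumerate}
Then, with probability at least $1-e^{-c\theta^2n}$,
\begin{equation}\label{eq:incomp}
\Big\|\Pi\Big(M_0r+\sum_{i=1}^3M_ix_i+h\Big)\Big\|\ge(\tau-\theta)n
\end{equation}
holds for all real sequences with $\|M_i\|_2\|x_i\|\le\theta^3n$ and $\int|h|\le n^{1/3}$.

\head{Proof} \emph{Step 1: a net for $\Pi Mx$.} By scaling, assume $\|M\|_2=1$ and $\|x\|\le\theta^3n$. Let $a_j$ be the nonzero columns of $\Pi M$ and $\pi_j=\|a_j\|_2^2$. Then $\pi_j\le1$ and $\sum_j\pi_j=n$. Round each $\pi_jx_j$ to a neighboring integer $l_j$, independently and without bias. Since $\E|l_j|=\pi_j|x_j|$ and $\operatorname{Var}l_j\le\pi_j|x_j|$, both
\[
\sum_j\frac{|l_j|}{\pi_j}\qquad\text{and}\qquad\Big\|\Pi Mx-\sum_j\frac{l_ja_j}{\pi_j}\Big\|_2^2
\]
have mean at most $\theta^3n$. For some outcome, both are at most $3\theta^3n$. For $t\ge1$ we have $e^{-t/\pi_j}\le\pi_je^{-t}$. So the number of integer vectors obeying the first bound is at most
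\[
e^{3t\theta^3n}\prod_j\sum_{l\in\mathbb Z}e^{-t|l|/\pi_j}\le\exp\big(3t\theta^3n+4e^{-t}n\big).
\]
Take $t=3\log(1/\theta)$. We obtain a net with at most $\exp(13\theta^3\log(1/\theta)n)$ points and 1-norm error at most $\sqrt6\,\theta^{3/2}n$.

\emph{Step 2: a net for $\Pi h$.} By Fourier inversion, each channel of $\Pi h$ lies in the convex hull of the vectors $n^{1/3}(\cos(\omega t+\varphi))_{0\le t<n}$. An average of $\lceil n^{3/4}\rceil$ of them approximates it with Euclidean error at most $n^{11/24}$. Round $\omega,\varphi\in[0,2\pi]$ to multiples of $n^{-2}$. This gives a net with $e^{o(n)}$ points and 1-norm error $o(n)$.

\emph{Step 3: one net point.} Write $\Pi M_0r=Ar$ with a square matrix $A$, so that $\operatorname{tr}A=\tau n$. Fix a vector $x$. In case (a), $A$ is a Euclidean contraction and $\E\|Ar+x\|\ge\E\langle r,Ar+x\rangle=\tau n$. Talagrand's inequality applies with Lipschitz constant $\sqrt{2n}$. In case (b), $A$ is lower-triangular with diagonal $\tau$. Given $r_0,\dots,r_{t-1}$, the two possible values of $(Ar+x)_t$ differ by $2\tau$. Hence $\min\{|(Ar+x)_t|,2\}$ has conditional mean at least $\tau$, and Azuma's inequality applies whatever the norm of $A$. In both cases,
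\[
\Pr\big[\|Ar+x\|<(\tau-\theta/2)n\big]\le Ce^{-c'\theta^2n}
\]
with absolute constants. For small $\theta$ and large $n$, this survives a union bound over the sums of points from the four nets. Their total error is at most $\theta n/2$.\done

To apply Lemma 4 to a policy that depends on $r$, we approximate the policy from a short list. Let $\Lambda=1+1/\nu$, and let $s,p$ be causal with $s_0=1$, $\|s\|\le\Lambda$ and $\|p\|\le3n$. First \emph{damp} them by substituting $(1-n^{-2})z$ for $z$. Damping preserves \eqref{eq:hinf}, increases the norm of no polynomial in $s$ and $p$, and adds at most one to $\|p-r\|$. Afterwards, the coefficients beyond lag $n^3$ have norm $O(ne^{-n})$.

Now apply Maurey's lemma with $k=\lceil n^{3/4}\rceil$ to the remaining coefficients of $s-1$ and $p$, using the vertices of the 1-norm balls of radii $\Lambda$ and $3n$. This gives polynomials $\tilde s,\tilde p$ with
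\begin{equation}\label{eq:sparse}
\tilde s(0)=1,\quad\|\tilde s\|\le1+\Lambda,\quad\|s-\tilde s\|_2=O(n^{-3/8}),\quad\|p-\tilde p\|_2=O(n^{5/8}).
\end{equation}
They belong to a list of $n^{O(k)}=e^{o(n)}$ pairs that does not depend on $r$. Consequently, for any fixed finite number of admissible ways of forming multipliers from $(\tilde s,\tilde p)$, each with a fixed $\theta$, \eqref{eq:incomp} holds with high probability for the whole list at once.

\head{Lemma 5} There is an absolute $\gamma_0\in(0,1/2]$ such that the following holds for $m=1$, $\gamma\le\gamma_0$ and every $\nu>0$. With high probability, every pair with $\cJ_\gamma(q,p)\le\gamma^{3/2}n$ satisfies $\|sqp\|\ge(1-3\gamma^{1/75})n$.

\head{Proof} It suffices to prove the conclusion for the damped pair. Put $\eta=p-r$, $f_1=sp$ and $f_2=s^2p$. By \eqref{eq:series}, $\|\eta\|\le\gamma^{3/2}n+1$, $\|f_1\|\le\gamma^{1/2}n$ and $\|s\|\le\Lambda$. Since $sqp=f_1-f_2$, it is enough to show $\|f_2\|\ge(1-2\gamma^{1/75})n$, and we may assume $\|f_2\|\le n$. The key identity is
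\begin{equation}\label{eq:key}
\tilde s^2r+\tilde s^2\eta-2\tilde sf_1+f_2=(s-\tilde s)^2p=:h .
\end{equation}
By \eqref{eq:sparse}, $\int|h|\le\|s-\tilde s\|_2^2\|p\|=O(n^{1/4})$.

We first show that $\tilde s$ is rarely large. Let $D=\gamma^{-1/4}$ and $E=\{|\tilde s|^2>D\}$. Multiplying \eqref{eq:key} by $\mathbf 1_E\tilde s^{-2}$ gives
\[
\mathbf 1_Er+\mathbf 1_E\eta-2\,\mathbf 1_E\tilde s^{-1}f_1+\mathbf 1_E\tilde s^{-2}f_2-\mathbf 1_E\tilde s^{-2}h=0 .
\]
Lemma 4(a) applies with $M_0=\mathbf 1_E$ and $\theta^3=\gamma^{1/4}$. It yields $|E|\le\gamma^{1/12}$.

Let $W$ be the outer function with $|W|=\min\{1,D/|\tilde s|^2\}$ on the circle and $W(0)=\exp\int\log|W|$. It is a causal multiplier determined by $\tilde s$. From \eqref{eq:hinf} we get $\log|\tilde s|\le\log(2/\gamma)+|s-\tilde s|$. Hence, for small $\gamma$ and large $n$,
\[
\|W-1\|_2^2\le2(1-W(0))\le-2\log W(0)\le4\gamma^{1/12}\log(2/\gamma)+o(1)\le\gamma^{2/25}.
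\]
Multiplying \eqref{eq:key} by $W$ gives
\[
-f_2=W\tilde s^2r+W\tilde s^2\eta-2W\tilde sf_1+(W-1)f_2-Wh .
\]
Here $|W\tilde s^2|\le D$ and $|W\tilde s|\le\sqrt D$. So Lemma 4(b) applies with $M_0=W\tilde s^2$, $\tau=W(0)$ and $\theta^3=\gamma^{1/25}$. It gives $\|f_2\|\ge(W(0)-\gamma^{1/75})n\ge(1-2\gamma^{1/75})n$.\done

\subsection{Optimal Cost With One and Two Inputs}
\head{Theorem 2} Let $m=1$, $G=I$, $0<\gamma<1$ and $\nu>0$.
\begin{enumerate}
\item If $\sqrt\nu\ge1-\sqrt{1-\gamma}$, then $\underline v=\overline v=\gamma+\nu$.
\item If $\gamma\le\gamma_0$, then for an absolute constant $C$,
\[
(1-C\gamma^{1/75})F(\gamma,\nu)\le\underline v\le\overline v\le(1+C\gamma)F(\gamma,\nu).
\]
\item If the infimum defining $V$ is restricted to policies with $\gamma\|Q\|\le1$, then $\underline v\ge\nu+\gamma/(1+\gamma)$.
\end{enumerate}
Each lower bound holds for $V(r)/n$, up to $o(1)$, for all but a vanishing fraction of the references $r\in\{\pm1\}^n$.

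\head{Proof} Apply Lemma 2 with $U=V(r)\le(\gamma+\nu)n$. The resulting pair has $\lambda=\|s\|\le\Lambda$, so the last term of \eqref{eq:first} is $o(1)$. Moreover,
\begin{equation}\label{eq:F0}
\min\{\gamma,1/\lambda\}+\nu\lambda\ge F_0:=\min\{\gamma+\nu,\,2\sqrt\nu\}.
\end{equation}

1) For $\nu\le1$, the hypothesis is equivalent to $F_0=\gamma+\nu$. For $\nu\ge1$, use $1/\lambda+\nu\lambda\ge1+\nu$ instead. The upper bound is in Theorem 1.

2) If $\nu\ge\gamma^2$, then $F=\gamma+\nu$ and 1) applies. Otherwise $\nu\le\gamma\sqrt\nu\le\gamma F$, and the upper bound follows from \eqref{eq:upper}. If $V(r)\le\gamma^{3/2}n$, Lemmas 3 and 5 give
\[
V(r)/n\ge F_0+(1-3\gamma^{1/75})\gamma^2-o(1).
\]
If $V(r)>\gamma^{3/2}n$, Lemma 3 alone gives $(1+\sqrt\gamma)V(r)/n\ge F_0+\gamma^2-o(1)$. In either case, conclude with $F_0+\gamma^2\ge F-\nu\ge(1-\gamma)F$.

3) Lemma 2 now also gives $\lambda\le1+1/\gamma$. Insert this in \eqref{eq:first}.\done

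\head{Corollary 1} Let $m=1$, let $g\in\ell_1$ have no zeros on the unit circle, and suppose $\overline\gamma\le\gamma_0$. For every $\nu>0$,
\[
(1-C\underline\gamma^{1/75})F(\underline\gamma,\nu)\le\underline v\le\overline v\le(1+C\overline\gamma)F(\overline\gamma,\nu).
\]

\head{Proof} The upper bound follows from Theorem 1 as above. For the lower bound, restrict the mismatch to $\delta=\delta'g$ with $\|\delta'\|\le\underline\gamma$. Then $u'=Gu$ is a strictly causal affine function of $y$, and $y=(1+\delta')u'+e$. Since $\underline\gamma\le\overline\gamma$, Theorem 2 applies.\done

\head{Remark 2} For small $\gamma$ there are three regimes. The identity plant has optimal cost $\gamma+\nu$ above $\nu\approx\gamma^2/4$, about $2\sqrt\nu$ for $\gamma^4\ll\nu\ll\gamma^2$, and about $\gamma^2$ for $\nu\ll\gamma^4$. By Corollary 1, the middle value $2\sqrt\nu$, including its constant, is the same for all plants covered there.

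\head{Remark 3} Lemma 2 uses mismatch lags, and hence horizons, much longer than $n$. The first-order trade-off is already present for $T=n-1$. For $k\ge n/2$, the choices $\Delta=\pm\gamma Z^k$ give $J_T\ge\gamma\|SZ^kp\|$. With high probability, all partial autocorrelation sums of $r$ at nonzero lags are at most $n^{2/3}$ in modulus. The mean of $\langle Z^kr,SZ^kr\rangle$ over $n/2\le k<n$ is then $n/4-O(\|S\|n^{2/3})$. Thus, for bounded $J_T/n$,
\[
J_T\ge\gamma\big(n/4-\|S\|\|p-r\|\big)-o(n),\qquad J_T\ge\|p-r\|+\nu n\|S\| .
\]
Comparing $\|S\|\|p-r\|$ with $n/8$ gives $J_T/n\ge\min\{\gamma/8,\sqrt{\nu/2}\}-o(1)$. We do not prove the $\gamma^2$ floor or the sharp constants on such short horizons.

With two inputs, each output contains two unknown impulse responses. At each frequency, a pilot reveals only one combination of them. The next theorem shows that no affine policy gets around this.

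\head{Theorem 3} There is an absolute $c_0>0$ such that, for $m=2$, $G=I$, $0<\gamma<1$ and $\nu>0$,
\[
\max\{\nu,c_0\gamma\}\le\underline v\le\overline v\le\nu+2\gamma .
\]
The right-hand side is the value of the relaxation of \cite{li}.

\head{Proof} The upper bound comes from $Q=0$, $p=r$, and equals the value in Proposition 1. The bound $\underline v\ge\nu$ follows from \eqref{eq:JT} with $\Delta=0$. Suppose that $V(r)\le c_0\gamma n$. Lemma 2 and damping give $s,p$ such that $\eta=p-r$ and $f=sp$ satisfy $\|\eta\|\le2c_0\gamma n$ and $\|f\|\le2c_0n$. Take $\tilde s,\tilde p$ from \eqref{eq:sparse}.

At each point of the circle, let $P$ be the orthogonal projection of $\mathbb C^2$ onto $\tilde p^\perp$. It is a multiplier with $\operatorname{tr}P\ge1$, and
\[
P(f-\tilde sr-\tilde s\eta)=(s-\tilde s)P(p-\tilde p)=:h,\qquad\int|h|=O(n^{1/4}).
\]
For $i\ge-1$, put $E_i=\{|\tilde s|>2^i\}$ and multiply this identity by $-\mathbf 1_{E_i}/\tilde s$. If $2^i\le3/\gamma$, Lemma 4(a) applies with $M_0=\mathbf 1_{E_i}P$ and $\theta^3=9c_02^{-i}$. Outside an event of vanishing probability, it gives $|E_i|\le(9c_02^{-i})^{1/3}$ for these finitely many $i$.

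If $2^i>3/\gamma$, then $|s-\tilde s|>1$ on $E_i$ by \eqref{eq:hinf}, so $|E_i|=o(1)$. The set $E_i$ is empty once $2^i\ge1+\Lambda$. Since $\tilde s(0)=1$, Jensen's formula gives
\[
0\le\int\log_2|\tilde s|\le-1+\sum_{i\ge-1}|E_i|\le-1+\sum_{i\ge-1}(9c_02^{-i})^{1/3}+o(1).
\]
This is false for a small absolute $c_0$ and large $n$. Hence $V(r)>c_0\gamma n$ with high probability.\done

\section{Worked Example}\label{sec:example}
A reference with a flat spectrum needs no filter $\psi$, and the cost can then be bounded for finite $n$ without simulation. Let $G=I$, $m=1$, and let $n$ be a power of two. Let $r_1,\dots,r_n$ be the Rudin--Shapiro signs, for which $|r|\le\sqrt{2n}$ on the circle \cite{rudin}. Take $p=\alpha n+r$ and $q=R=r/(\alpha n)$, and put $\chi=\sqrt{2n}/(\alpha n)$.

Cauchy--Schwarz gives $\|R^j\|\le\sqrt j\,\chi^{j-1}/\alpha$ for $j\ge1$. Also, $sq^jp=\alpha n(R^j-R^{j+2})$ and $sq^j=R^j-R^{j+1}$. If $\gamma\chi<1$, summing \eqref{eq:series} shows that on every horizon
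\[
\frac{J_T}n\le(1+\gamma)\alpha+\nu+\frac{\gamma^2+\sqrt2\,\gamma\chi+(1+\gamma)\nu/\alpha}{(1-\gamma\chi)^2}.
\]
For $\gamma=0.1$, $\nu=10^{-4}$ and $\alpha=0.01$, this is below $0.047$ at $n=2^{21}$ and tends to $0.0321$. The relaxation gives $0.1001$ for all $n$. The policy has $\gamma\|Q\|=10$, although its loop gain is below $0.01$ at every frequency. At $n=2^{21}$, the pilot is about $2\times10^4$ times the reference amplitude. The example therefore measures what the policy class can do and is not a recommendation for practice.

\section{Conclusion}\label{sec:conclusion}
For long unconstrained tracking tasks, we have determined how far DR-SLS can be improved within affine output feedback. For the scalar identity plant, it is exactly optimal unless the Wasserstein radius per sample falls below about $\gamma^2/4$. For smaller radii, a pilot in the bias lowers the cost towards a floor of about $\gamma^2$, and time-varying gains cannot go further. For the two-input identity plant, the relaxation has the optimal order throughout. The best constant with several inputs, the effect of amplitude limits, and the optimum over nonlinear policies remain open.

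\begin{thebibliography}{99}
\bibitem{mek} P. Mohajerin Esfahani and D. Kuhn, ``Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations,'' \emph{Math. Program.}, vol. 171, 2018.
\bibitem{sls} J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, ``System level synthesis,'' \emph{Annu. Rev. Control}, vol. 47, 2019.
\bibitem{micheli} F. Micheli, A. Tsiamis, and J. Lygeros, ``Data-driven distributionally robust system level synthesis,'' arXiv:2405.18142, 2024.
\bibitem{li} Y. Li, J. Shi, C. N. Jones, N. Yorke-Smith, and T. Keviczky, ``Distributionally robust system level synthesis with output feedback affine control policy,'' arXiv:2508.05466, 2025.
\bibitem{furieri} L. Furieri, B. Guo, A. Martin, and G. Ferrari-Trecate, ``Near-optimal design of safe output-feedback controllers from noisy data,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
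\bibitem{martin} A. Martin and G. Belgioioso, ``The price of distributional robustness in linear quadratic control,'' arXiv:2609.17113, 2026.
\bibitem{khammash} M. Khammash and J. B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{matni} N. Matni and A. A. Sarma, ``Robust performance guarantees for system level synthesis,'' arXiv:1909.10092, 2019.
\bibitem{devasia} S. Devasia, ``Should model-based inverse inputs be used as feedforward under plant uncertainty?'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
\bibitem{ho} D. Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.
\bibitem{hassibi} B. Hassibi and B. M. Hochwald, ``How much training is needed in multiple-antenna wireless links?'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
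\bibitem{miller} D. E. Miller, ``A new approach to model reference adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{hara} S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, ``Repetitive control system: A new type servo system for periodic exogenous signals,'' \emph{IEEE Trans. Autom. Control}, vol. 33, 1988.
\bibitem{croot} E. Croot and O. Sisask, ``A probabilistic technique for finding almost-periods of convolutions,'' \emph{Geom. Funct. Anal.}, vol. 20, 2010.
\bibitem{shamma} J. S. Shamma and M. A. Dahleh, ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{carl} B. Carl and A. Pajor, ``Gelfand numbers of operators with values in a Hilbert space,'' \emph{Invent. Math.}, vol. 94, 1988.
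\bibitem{talagrand} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.
\bibitem{rudin} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol. 10, 1959.
\end{thebibliography}
\end{document}
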